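# SHARP REGRET BOUNDS FOR CAPACITY-CONSTRAINED α-FAIR MULTI-AGENT BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider stochastic bandits in which $M$ agents share $N$ arms of limited capacity and are evaluated by a weighted α-fair utility. For $\alpha>1$, the best known regret bound has leading term $(\mu^*_{\min})^{1/2-\alpha}\sqrt{NT}$, multiplied by a logarithmic factor and a polynomial in the inverse of the smallest weight. For every weight vector, we determine the best multiplier valid for all capacities. Up to a constant depending only on $\alpha$, it equals $\big(\sum_m w_m^{(2\alpha-3)/(2\alpha-2)}\big)^{1/2}$, with no logarithm. For equal weights and $\alpha=2$, this replaces $M^{3/2}\sqrt{\log T}$ by $M^{1/4}$. A multiplier independent of the weights exists exactly when $\alpha\ge 3/2$. We also find the optimal exponent of $\mu^*_{\min}$ for every $\alpha\ge1/2$, including proportional fairness, whenever some capacity is below $M$.

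## 1 INTRODUCTION

In many allocation problems, agents repeatedly share resources whose quality must be learned and whose capacity is limited. Weighted α-fair utility is a standard way to protect poorly served agents. It is also hard to learn, because its slope is unbounded near zero.

Anonymous (2026) introduced this bandit problem and gave a cover-elimination-UCB algorithm for $\alpha>1$. Their Theorem 1 suppresses logarithms and all dependence on the weights $w$. Put
$$\eta\triangleq\frac1{2(\alpha-1)},\qquad \ell\triangleq\log(2MNT^2).$$
The safe scale in their Proposition 1 is $\Theta_\alpha(w_{\min}^{2\eta}\mu^*_{\min})$, so their proof gives
$$\mathbb E[R(T)]=O_\alpha\Big(w_{\min}^{-2\eta}\,\frac{\Delta G_{\max}\ell}{\mu^*_{\min}}+w_{\min}^{-1-\eta}\,(\mu^*_{\min})^{\frac12-\alpha}\sqrt{NT\ell}\Big).\tag{1}$$
Here $\mu^*_{\min}$ is the smallest mean in the optimal matching, $\Delta$ is the cover length, and $G_{\max}$ is the largest one-round regret. Since $w_{\min}\le 1/M$, the factor suppressed in the leading term always exceeds $M$. Their lower bound treats equal weights and one capacity pattern, and contains no such factor. The true cost of having many agents, or unequal weights, was therefore open.

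**Core Challenge: the scale $\mu^*_{\min}$ is unknown and unstable.** Under capacity constraints, one agent can accept a very poor arm so that a whole chain of other agents moves to better arms. Two matchings of almost equal value can thus have very different minimum means. A learner must test the matching with the poor arm, since it may be optimal. If it is not, the cost of those tests must fit within the much smaller guarantee attached to the other matching. We show that this conflict determines the optimal regret.

**Contributions.**

- **A sharper upper bound (Theorem 1).** We replace $w_{\min}^{-1-\eta}\sqrt\ell$ in (1) by $\sqrt H$, where $H\le\min\{w_{\min}^{-\eta},\,2^\eta\sum_m w_m^{1-\eta}\}$. The leading term improves by a factor of at least $M^{1+\eta/2}\sqrt\ell$ for all weights and capacities. For equal weights, $\sqrt H\le\min\{M,N\}^{\eta/2}$. Our first term is never larger than that of (1).
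- **Matching lower bounds (Theorem 2).** For every weight vector and bounded capacities below $M$, both terms are optimal up to constants. The dependence on the weights undergoes a transition at $\alpha=3/2$.
- **The optimal exponent beyond $\alpha>1$ (Theorem 3).** The exponent $\alpha-\frac12$ of $1/\mu^*_{\min}$ does not extend to $\frac12<\alpha\le1$. We determine the correct exponent, which is discontinuous at $\alpha=1$.

**Related Works.** The closest work is Anonymous (2026), from which we take the model, the cover schedule, and the plan of screening before learning. Adaptive uniform exploration with mean-dependent confidence intervals appears earlier in Barman et al. (2023). Hossain et al. (2021) and Zhang et al. (2024) study Nash welfare across agents without capacities. Sarkar et al. (2026) obtain nearly tight rates for negative power means taken across rounds, which is a different objective.

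Our problem is a combinatorial semi-bandit. General guarantees require bounded linear rewards (Kveton et al., 2015) or global smoothness (Merlis & Mannor, 2019). MOSS (Audibert & Bubeck, 2009) removes the logarithm from the UCB rate, and Ye et al. (2025) extend it to semi-bandits. Applied after screening, such bounds depend on the worst retained base-arm.

Our second phase adapts the unbalanced MOSS algorithm of Lattimore (2015). Arm-specific budgets, a downward shift of the index, and the lower-bound trade-off between guarantees on different instances are ideas from that paper. Related trade-offs arise for multi-scale rewards (Bubeck et al., 2019) and unknown ranges (Hadiji & Stoltz, 2023). Our additions are the choice of budgets from the data, a capacity-dependent elimination threshold, and a construction that forces the trade-off through capacity constraints.

## 2 PROBLEM FORMULATION

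There are agents $\mathcal M=\{1,\dots,M\}$, arms $\mathcal N=\{1,\dots,N\}$, and a known horizon $T$, with $M,N,T\ge2$. A pair $e=(m,n)$ is a *base-arm* with unknown mean $\mu_e\in(0,1]$. In sums over $e$, the letter $m$ denotes the agent of $e$. Reward matrices have entries in $[0,1]$ and are i.i.d. across rounds. Entries within a round may be dependent. In a *Bernoulli instance* they are independent Bernoulli variables.

**Capacity-Constrained Matchings.** Arm $n$ has integer capacity $C_n\ge1$. Write $C(S)=\sum_{n\in S}C_n$ and assume $C(\mathcal N)\ge M$. A matching is a map $p:\mathcal M\to\mathcal N$ with $|p^{-1}(n)|\le C_n$, which we identify with its set of base-arms. In round $t$, the learner plays a matching $p^t$ and observes the rewards of its base-arms.

Let $\Delta\triangleq\max\{N,\max_n\lceil M/C_n\rceil\}$. By Kőnig's edge-coloring theorem, there are $\Delta$ matchings that together contain every base-arm (Anonymous, 2026, Section 3.1). Playing each of them once is a *cover cycle*.

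**Weighted α-Fair Utility.** The weights satisfy $w_1\ge\dots\ge w_M=w_{\min}>0$ and sum to one. Let $U_\alpha(x)=x^{1-\alpha}/(1-\alpha)$ for $\alpha\ne1$, let $U_1(x)=\log x$, and set
$$F_\alpha(p,\mu)\triangleq\sum_{e\in p}w_mU_\alpha(\mu_e).$$

**Regret.** Fix any maximizer $p^*$ of $F_\alpha(\cdot,\mu)$. The regret is $R(T)\triangleq\sum_{t\le T}\big(F_\alpha(p^*,\mu)-F_\alpha(p^t,\mu)\big)$. Define
$$\mu^*_{\min}\triangleq\min_{e\in p^*}\mu_e,\qquad b\triangleq\max_p\min_{e\in p}\mu_e,\qquad G_{\max}\triangleq\max_p\big(F_\alpha(p^*,\mu)-F_\alpha(p,\mu)\big).$$
The max-min value $b$ satisfies $b\ge\mu^*_{\min}$ and is continuous in $\mu$.

**Congestion Parameters.** Let $\omega_j\triangleq w_1+\dots+w_j$, with $\omega_0=0$. The ratio $\omega_j/j$ is nonincreasing for $j\ge1$. Define
$$k\triangleq\max\{|S|:S\subseteq\mathcal N,\ C(S)\le M-1\},\qquad \zeta_m\triangleq1+\frac{\omega_k}{w_m},\qquad \zeta\triangleq\zeta_M.$$
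Thus $k$ is the largest number of arms that can be full while some agent is elsewhere. We have $k<\min\{M,N\}$ and $\zeta\le1/w_{\min}$. Also, $k\ge1$ exactly when some capacity is below $M$. For $\alpha>1$, define
$$H\triangleq\sum_m w_m\zeta_m^{\eta},\qquad \Lambda\triangleq\sum_m w_m^{1-\eta}.$$
Since $\zeta_m\le\min\{\zeta,2/w_m\}$, we have $H\le\min\{\zeta^\eta,2^\eta\Lambda\}$. For equal weights, $\zeta=k+1$ and $H=(k+1)^\eta$. The learner can compute all these congestion parameters.

The constants in $O_\alpha(\cdot)$ and the positive constants $c_\alpha$ depend only on $\alpha$.

## 3 CENTRALIZED ALGORITHM: COVER-ELIMINATION WITH UNBALANCED BUDGETS

Phase I estimates $b$ and every relevant mean within a constant factor. Phase II uses these estimates to decide how much exploration each base-arm receives.

### 3.1 Phase I: Cover Exploration at the Max-Min Scale

Each cover cycle records one designated sample of every base-arm. After $s$ cycles, let $\hat\mu_e$ be the sample mean and set
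$$r_s=\sqrt{\ell/s},\qquad \mathrm{LCB}_e=\big(\sqrt{\hat\mu_e}-r_s\big)_+^2,\qquad \mathrm{UCB}_e=\big(\sqrt{\hat\mu_e}+r_s\big)^2.\tag{2}$$
For $x\in[0,1]$, define the threshold of agent $m$ by
$$\theta_m(x)\triangleq\begin{cases}x\,\zeta_m^{-2\eta},&\alpha>1,\\ x^{\zeta_m},&\alpha=1.\end{cases}$$
These functions are increasing and satisfy $\theta_M(x)\le\theta_m(x)\le x$. Lemma 3 shows that an optimal matching gives agent $m$ a mean of at least $\theta_m(b)$. Base-arms below that level can be discarded.

### 3.2 Phase II: Unbalanced Exploration

The bounds (2) and the estimate $\hat b$ of $b$ are frozen when Phase I ends. For $\alpha>1$, each retained base-arm receives the budget
$$\tau_e\triangleq\frac{T}{HN}\Big(\frac{\mathrm{UCB}_e}{\hat b}\Big)^{2\alpha-2}.\tag{3}$$
Base-arms with small means therefore receive small budgets, although their utilities are the hardest to estimate.

Let $\bar\mu_{e,s}$ be the average of the first $s$ samples of $e$ recorded in Phase II. Define
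$$d_e\triangleq\sqrt{\mathrm{UCB}_e/\tau_e},\qquad J_e(s)\triangleq\bar\mu_{e,s}+d_e(\tau_e/s)^{3/4}-2d_e.\tag{4}$$

**Algorithm 1** (halted after round $T$)

1. For $s=1,2,\dots$, play a cover cycle, compute (2), and set $\hat b\leftarrow\max_p\min_{e\in p}\mathrm{LCB}_e$. Stop when $16r_s^2\le\theta_M(\hat b)$.
2. Retain $\mathcal A\leftarrow\{e:\mathrm{UCB}_e\ge\theta_m(\hat b)\}$ and compute the budgets $\tau_e$.
3. Play one more cover cycle, record one fresh sample of each $e\in\mathcal A$, and set $s_e\leftarrow1$.
4. In each remaining round, let $I_e$ be the projection of $J_e(s_e)$ onto $[\mathrm{LCB}_e,\mathrm{UCB}_e]$. Play $p^t\in\arg\max_{p\subseteq\mathcal A}F_\alpha(p,I)$. For each $e\in p^t$, record its reward and increment $s_e$.

The matching that attains $\hat b$ lies in $\mathcal A$, so Line 4 is always feasible. Each round of Line 4 solves one maximum-weight capacitated matching problem.

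### 3.3 Regret Upper Bound and Lower Bound

**Theorem 1.** *For every $\alpha>1$, all weights and capacities, and every instance, Algorithm 1 satisfies*
$$\mathbb E[R(T)]=O_\alpha\Big(\zeta^{2\eta}\,\frac{\Delta G_{\max}\ell}{b}+(\mu^*_{\min})^{\frac12-\alpha}\sqrt{HNT}\Big).$$

The full proof is in Appendix A.1. It has three steps.

**Step 1: Screening.** An exchange involving at most $k+1$ agents justifies the thresholds $\theta_m$. With high probability, Phase I stops after $O(\zeta^{2\eta}\ell/b)$ cycles, retains $p^*$, and determines every retained mean within a factor of four.

**Step 2: Regret for arbitrary budgets.** With $\sigma_e\triangleq w_m\mathrm{UCB}_e^{1/2-\alpha}$, Phase II costs
$$O_\alpha\Big(T\sum_{e\in p^*}\frac{\sigma_e}{\sqrt{\tau_e}}+\sum_{e\in\mathcal A}\sigma_e\sqrt{\tau_e}\Big).\tag{5}$$
The first sum pays for underestimating optimal base-arms. The second pays for exploration.

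**Step 3: Balancing.** Optimality of $p^*$ gives $\sum_{e\in p^*}w_m(\mu_e/b)^{1-\alpha}\le1$. This limits how much of $p^*$ can have small budgets. With (3), both sums in (5) have the claimed order.

**Remark 1.** *Because $\zeta\le1/w_{\min}$, $b\ge\mu^*_{\min}$ and $H\le w_{\min}^{-\eta}$, Theorem 1 implies (1) term by term. For equal weights and $\alpha=2$, the multiplier of the first term falls from $M$ to $k+1$. That of the second falls from $M^{3/2}\sqrt\ell$ to $(k+1)^{1/4}$.*

We next give a lower bound for each term. The proof is in Appendix A.2.

**Theorem 2.** *Fix $\alpha>1$, any weights, any capacities with $k\ge1$, and $u\in(0,1/4]$.*

*(a) Let $S$ be a nonempty set of arms with $C(S)\le M-1$, and put*
$$H_S\triangleq\frac{C(S)}M\,\omega_{|S|}^{1+\eta}\,\Lambda.$$
*There are $\varepsilon>0$ and $T_0$ with the following property. For every $T\ge T_0$ and every policy, some Bernoulli instance with all means at least $\varepsilon$ and $\mu^*_{\min}\le2u$ has*
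$$\mathbb E[R(T)]\ge c_\alpha(\mu^*_{\min})^{\frac12-\alpha}\sqrt{H_SNT}.$$

*(b) There is a Bernoulli instance with $b=\mu^*_{\min}=u$ on which*
$$\liminf_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\ge c_\alpha\,\zeta^{2\eta}\,\frac{NG_{\max}}b$$
*for every policy whose expected regret is $O(T^{2/3})$ on each fixed Bernoulli instance.*

Let $\Psi$ denote the optimal leading multiplier for given $\alpha$, weights and capacities. It is the infimum of all $Q$ for which some policy has
$$\mathbb E[R(T)]\le(Q+o(1))\,(\mu^*_{\min})^{\frac12-\alpha}\sqrt{NT}\qquad(T\to\infty),$$
uniformly over instances with all means at least $\varepsilon$, for each fixed $\varepsilon>0$. On such instances the first term of Theorem 1 is $O(\log T)$. Hence $c_\alpha\sqrt{H_S}\le\Psi\le O_\alpha(\sqrt H)$.

**Corollary 1.** *Let $\alpha>1$.*

*(i) If all capacities are at most $\bar C<M$, then $\Psi=\Theta_{\alpha,\bar C}(\sqrt\Lambda)$ for every weight vector. In particular, the supremum of $\Psi$ over $N$ and the capacities is $\Theta_\alpha(\sqrt\Lambda)$.*

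*(ii) For every $M,N\ge2$, the supremum of $\Psi$ over weights and capacities is $\Theta_\alpha\big(M^{1/(4(\alpha-1))}\big)$ if $\alpha\ge3/2$. It is infinite if $1<\alpha<3/2$.*

*Proof.* (i) Let $S$ attain $k$. Adding any further arm brings its capacity to at least $M$, so $2k\bar C\ge(k+1)\bar C\ge M$. Both $C(S)/M$ and $\omega_k$ are at least $k/M$. Therefore $H_S\ge(2\bar C)^{-2-\eta}\Lambda$, while always $H\le2^\eta\Lambda$. Unit capacities give the last claim.

(ii) With capacities $(M-1,M,\dots,M)$ and $S=\{1\}$, we have $H_S\ge\frac12w_1^{1+\eta}\Lambda$. If $\eta\le1$, Jensen's inequality gives $\Lambda\le M^\eta$ for all weights. Taking $w_1=1/2$ and the other weights equal gives $\Lambda\ge M^\eta/2$. If $\eta>1$, then $w_1\ge1/M$ and $\Lambda\ge w_{\min}^{1-\eta}\to\infty$ as $w_{\min}\to0$. □

Theorem 2(b) matches the first term of Theorem 1 whenever $\Delta=O(N)$. This covers bounded capacities, equal capacities, and all systems with $M\le N$.

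**Remark 2.** *The factor $\sqrt H$ is a cost of not knowing the scale. Suppose the learner is told a number $0<u_0\le\mu^*_{\min}$. Run Algorithm 1 with $\theta_m\equiv u_0$ and $\tau_e=T/N$, playing arbitrarily if $\mathcal A$ contains no matching. Phase I then lasts $\lceil16\ell/u_0\rceil$ cycles, and (5) becomes $O_\alpha(u_0^{1/2-\alpha}\sqrt{NT})$.*

## 4 THE OPTIMAL EXPONENT FOR EVERY $\alpha\ge1/2$

One might expect the exponent $\alpha-\frac12$ to persist for $\frac12<\alpha\le1$. It does not, even if we allow arbitrary polylogarithmic factors and an arbitrary polynomial screening cost.

Fix $\alpha$, the weights and the capacities, and let $\underline\mu\triangleq\min_e\mu_e$. Call $\beta\ge0$ *attainable* if there are a policy and a constant $A$ such that, for all instances and all $T\ge3$,
$$\mathbb E[R(T)]\le A(\log T)^A\Big((\mu^*_{\min})^{-\beta}\sqrt T+\underline\mu^{-A}\Big).\tag{6}$$

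**Theorem 3.** *For all weights and all capacities with $k\ge1$, the smallest attainable exponent is*
$$\beta^\star=\begin{cases}2\alpha-1,&\frac12\le\alpha<1,\\[2pt] \zeta/(1+\zeta),&\alpha=1,\\[2pt] \alpha-\frac12,&\alpha>1.\end{cases}$$
*For $\alpha=1$, one can achieve*
$$\mathbb E[R(T)]=O\big((4/b)^\zeta\Delta G_{\max}\ell+(\mu^*_{\min})^{-\beta^\star}\sqrt{NT}\big).$$
*For $\frac12\le\alpha<1$, one can achieve $\mathbb E[R(T)]=O_\alpha\big(\Delta+\ell\,(\mu^*_{\min})^{-\beta^\star}\sqrt{NT}\big)$.*

The proof is in Appendix B. For proportional fairness with unit capacities, $\beta^\star=1/(1+w_{\min})$.

The three cases reflect how far an optimal matching can push one agent below the max-min value $b$. For $\alpha>1$, that agent's mean stays within a fixed factor of $b$. For $\alpha=1$, it can fall to $b^\zeta$. For $\alpha<1$, it can be arbitrarily close to zero.

## 5 CONCLUSION

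We determined the optimal capacity-independent multiplier in the regret of α-fair bandits for every weight vector, and the optimal exponent of $\mu^*_{\min}$ for every $\alpha\ge1/2$.

Two gaps remain for particular vectors of large capacities. Our bounds on $\Psi$ can differ by a factor $O_\alpha\big(\sqrt{M/(C(S)\omega_k)}\big)$, where $S$ attains $k$. Our screening bounds can differ by a factor of order $\Delta/N$. We also leave decentralized implementation open.

## A OMITTED PROOFS IN SECTION 3

We write $\mathrm{kl}$ for Bernoulli relative entropy. The standard comparisons with Hellinger distance and $\chi^2$-divergence give
$$(\sqrt x-\sqrt y)^2\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}.\tag{7}$$

### A.1 Proof of Theorem 1

#### A.1.1 Concentration Inequalities

Let $\mathcal E$ be the event that $|\sqrt{\hat\mu_e}-\sqrt{\mu_e}|\le r_s$ for every $e$ after every completed cycle $s$ of Phase I. On $\mathcal E$, all intervals (2) contain their means.

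**Lemma 1.** $\mathbb P(\mathcal E^c)\le1/T$.

*Proof.* For an average of $s$ samples, Hoeffding (1963, Theorem 1) gives $\mathbb P(\hat\mu_e\ge x)\le e^{-s\,\mathrm{kl}(x,\mu_e)}$ when $\mu_e<x\le1$, and the analogous lower-tail bound. By (7), each pair $(e,s)$ fails with probability at most $2e^{-\ell}$. There are at most $MNT$ pairs. □

**Lemma 2 (Index errors).** *Let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$ with mean $0<\mu\le V$ and running averages $\bar X_s$. For $\tau>0$, put $d=\sqrt{V/\tau}$ and $J(s)=\bar X_s+d(\tau/s)^{3/4}-2d$. For an absolute constant $K$,*
$$\mathbb E\sup_{s\ge1}(\mu-J(s))_+\le Kd,\qquad \sum_{s\ge1}\mathbb E(J(s)-\mu)_+\le5\tau d.$$

*Proof.* For $\lambda\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ on $x\ge0$, together with $\mathbb EX_1^2\le V$, gives $\mathbb Ee^{\lambda(\mu-X_1)}\le e^{\lambda^2V/2}$. Put $Y_s=s(\mu-\bar X_s)$. The maximal inequality for the supermartingale $e^{\lambda Y_s-\lambda^2Vs/2}$, with $\lambda=y/(Va)$, yields
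$$\mathbb P(\exists s\le a:Y_s\ge y)\le e^{-y^2/(2Va)}\qquad(a,y>0).$$

Fix $j\in\mathbb Z$ and $x>0$. Suppose an integer $s\in(2^{j-1}\tau,2^j\tau]$ has $\mu-J(s)\ge(2+x)d$. Then $Y_s\ge2^{j-1}\tau d\,(x+2^{-3j/4})$. The probability that such an $s$ exists is therefore at most
$$\exp\big(-2^j(x+2^{-3j/4})^2/8\big)\le\exp\big(-2^jx^2/8-2^{-j/2}/8\big).$$
Summing over $j$ and integrating over $x$ proves the first claim, with
$$K=2+\sqrt{2\pi}\sum_{j\in\mathbb Z}2^{-j/2}\exp(-2^{-j/2}/8)<\infty.$$

For the second claim, put $W_s=\sum_{i\le s}(X_i-\mu-d)$. Then
$$(J(s)-\mu)_+\le d\big((\tau/s)^{3/4}-1\big)_++\frac{(W_s)_+}s.$$
The first terms sum to at most $d\int_0^\tau(\tau/x)^{3/4}\,\mathrm dx=4\tau d$. For a random walk with i.i.d. steps of mean $-d<0$ and finite variance, the Kac–Spitzer identity (Spitzer, 1956) and Kingman's inequality (Kingman, 1962) state, respectively, that
$$\sum_{s\ge1}\frac{\mathbb E(W_s)_+}s=\mathbb E\sup_{s\ge0}W_s\le\frac{\operatorname{Var}(W_1)}{2d}.$$
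The right side is at most $V/(2d)=\tau d/2$. □

#### A.1.2 Stopping Time and Safe Elimination

**Lemma 3 (Exchange bound).** *For $\alpha\ge1$, every $e=(m,n)\in p^*$ has $\mu_e\ge\theta_m(b)$.*

*Proof.* Let the matching $q$ attain $b$. Form a directed multigraph on the arms with an arc $p^*(i)\to q(i)$ for each agent $i$. Call an arm *free* if it equals $p^*(m)$ or has spare capacity under $p^*$.

The set $Z$ of arms reachable from $q(m)$, including $q(m)$ itself, contains a free arm. Otherwise $p^*$ would place $C(Z)$ agents other than $m$ on $Z$. The matching $q$ would place all of them on $Z$, and $m$ as well, which is infeasible.

Take a shortest path from $q(m)$ to a free arm, and let it have $a\ge0$ arcs. Its first $a$ arms are distinct, full under $p^*$, and do not hold $m$. Their total capacity is at most $M-1$, so $a\le k$.

Let $\mathcal I$ consist of $m$ and the $a$ agents labelling the path. Moving these agents to their arms under $q$ preserves feasibility. The function $\phi=-U_\alpha$ is nonnegative and decreasing on $(0,1]$. By optimality of $p^*$,
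$$w_m\phi(\mu_e)\le\sum_{i\in\mathcal I}w_i\phi(\mu_{i,p^*(i)})\le\sum_{i\in\mathcal I}w_i\phi(\mu_{i,q(i)})\le(w_m+\omega_k)\phi(b).$$
Thus $\phi(\mu_e)\le\zeta_m\phi(b)=\phi(\theta_m(b))$. □

**Proposition 1.** *Let $\alpha\ge1$. On $\mathcal E$, Phase I uses at most $\lceil16\ell/\theta_M(b/4)\rceil$ cycles. If it stops within the horizon, then*
$$b/4\le\hat b\le b,\qquad p^*\subseteq\mathcal A,\qquad \mathrm{LCB}_e\ge\mathrm{UCB}_e/4\quad\text{for all }e\in\mathcal A.$$

*Proof.* On $\mathcal E$, we have $\sqrt b-2r_s\le\sqrt{\hat b}\le\sqrt b$ after every cycle. If $16r_s^2\le\theta_M(b/4)$, then $r_s\le\sqrt b/8$. Hence $\hat b\ge b/4$ and the stopping condition holds. This bounds the number of cycles.

At the stopping cycle, $4r_s\le\sqrt{\hat b}\le\sqrt b$, which again gives $\hat b\ge b/4$. For $e\in p^*$, Lemma 3 gives $\mathrm{UCB}_e\ge\mu_e\ge\theta_m(b)\ge\theta_m(\hat b)$. Finally, every $e\in\mathcal A$ has $\sqrt{\mathrm{UCB}_e}\ge4r_s$, so
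$$\sqrt{\mathrm{LCB}_e}\ge\sqrt{\mathrm{UCB}_e}-2r_s\ge\tfrac12\sqrt{\mathrm{UCB}_e}.\qquad□$$

#### A.1.3 Regret Analysis

**Proposition 2.** *Let $\alpha\ge1$, and let the budgets be any positive numbers determined by Phase I. Conditional on a completed Phase I history in $\mathcal E$, the expected regret of Line 4 is at most*
$$4^\alpha\Big(KT\sum_{e\in p^*}\frac{\sigma_e}{\sqrt{\tau_e}}+5\sum_{e\in\mathcal A}\sigma_e\sqrt{\tau_e}\Big),\qquad \sigma_e=w_m\mathrm{UCB}_e^{\frac12-\alpha}.$$

*Proof.* For $e\in\mathcal A$, the interval $[\mathrm{LCB}_e,\mathrm{UCB}_e]$ contains $\mu_e$. On this interval, $w_mU_\alpha$ is increasing and Lipschitz with constant $L_e\triangleq4^\alpha w_m\mathrm{UCB}_e^{-\alpha}$. Projection onto the interval moves the index toward $\mu_e$ without crossing it. Since $p^*\subseteq\mathcal A$, we have $F_\alpha(p^t,I)\ge F_\alpha(p^*,I)$. Therefore
$$F_\alpha(p^*,\mu)-F_\alpha(p^t,\mu)\le\sum_{e\in p^*}L_e\big(\mu_e-J_e(s_e)\big)_++\sum_{e\in p^t}L_e\big(J_e(s_e)-\mu_e\big)_+.$$
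Each value of $s_e$ occurs at most once among the rounds that play $e$. The total regret of Line 4 is thus at most
$$T\sum_{e\in p^*}L_e\sup_{s\ge1}\big(\mu_e-J_e(s)\big)_++\sum_{e\in\mathcal A}L_e\sum_{s\ge1}\big(J_e(s)-\mu_e\big)_+.$$

Here each sample sequence is continued past the horizon with independent copies. Whether a reward is recorded is decided before it is drawn. Hence, for each fixed $e$, the Phase II samples are i.i.d. with mean $\mu_e$ given the Phase I history. Apply Lemma 2 to each base-arm with $V=\mathrm{UCB}_e$, and use $L_ed_e=4^\alpha\sigma_e/\sqrt{\tau_e}$. No independence between base-arms is needed. □

*Proof of Theorem 1.* The event $\mathcal E^c$ contributes at most $G_{\max}$. On $\mathcal E$, Proposition 1 bounds the cost of Lines 1 and 3 by
$$\big(\lceil64\zeta^{2\eta}\ell/b\rceil+1\big)\Delta G_{\max}.$$
It remains to bound the two sums in Proposition 2.

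Comparing $p^*$ with a max-min matching gives $F_\alpha(p^*,\mu)\ge U_\alpha(b)$, that is, $\sum_{e\in p^*}w_m(\mu_e/b)^{1-\alpha}\le1$. For $e\in p^*$, we have $\mathrm{UCB}_e\ge\mu^*_{\min}$ and $\mathrm{UCB}_e/\hat b\ge\mu_e/b$. By (3),
$$T\sum_{e\in p^*}\frac{\sigma_e}{\sqrt{\tau_e}}=\sqrt{HNT}\sum_{e\in p^*}w_m\mathrm{UCB}_e^{\frac12-\alpha}\Big(\frac{\mathrm{UCB}_e}{\hat b}\Big)^{1-\alpha}\le(\mu^*_{\min})^{\frac12-\alpha}\sqrt{HNT}.$$

Every $e\in\mathcal A$ has $\mathrm{UCB}_e^{-1/2}\le\hat b^{-1/2}\zeta_m^\eta$. Consequently,
$$\sum_{e\in\mathcal A}\sigma_e\sqrt{\tau_e}=\sqrt{\frac T{HN}}\;\hat b^{1-\alpha}\sum_{e\in\mathcal A}w_m\mathrm{UCB}_e^{-1/2}\le\hat b^{\frac12-\alpha}\sqrt{HNT}.$$
Since $\hat b\ge b/4\ge\mu^*_{\min}/4$, the theorem follows. □

### A.2 Proof of Theorem 2

#### A.2.1 Ladder Instances

The construction applies to every $\alpha\ge1/2$. A *ladder* of height $j\ge1$ consists of:

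- a partition of the arms into nonempty *levels* $S_0,\dots,S_j$ with $\sum_{i=1}^jC(S_i)\le M-1$;
- a set $\mathcal K=\{c_1,\dots,c_j\}$ of $j$ agents, called *climbers*;
- a nonempty set $\mathcal F$ of other agents, called *fallers*, with $|\mathcal F|\le C(S_j)$.

Filling every arm outside $S_0$ leaves at least one agent for $S_0$. Hence there is a matching $p^0$ that fills all arms outside $S_0$, places $c_i$ in $S_{i-1}$, and places all fallers in $S_j$. Call $(m,n)$ *downward* if $n$ is on a lower level than $p^0(m)$.

Choose $0<u\le1/4$ and $u<v\le1$. Give each arm $n\in S_i$ the price $\pi(n)=\pi_i$, where
$$\pi_i\triangleq(w_{c_1}+\dots+w_{c_i})\big(U_\alpha(v)-U_\alpha(u)\big),\qquad \pi_0=0,\qquad D\triangleq\pi_j.$$
Define the *break-even mean* $z_m\in(0,u)$ by
$$w_m\big(U_\alpha(u)-U_\alpha(z_m)\big)=D.\tag{8}$$
It always exists for $\alpha\ge1$. For $\alpha<1$ we require $D<w_MU_\alpha(u)$. Since agent $M$ is lightest, $z_m\ge z_M$.

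Choose $0<x_m<z_m<y_m\le2z_m$, and put
$$g_m\triangleq w_m\big(U_\alpha(z_m)-U_\alpha(x_m)\big),\qquad h_m\triangleq w_m\big(U_\alpha(y_m)-U_\alpha(z_m)\big).$$
The Bernoulli instance $\nu_0$ has means
$$\mu_{mn}=\begin{cases}x_m,&(m,n)\text{ is downward},\\ v,&m=c_i\text{ and }n\in S_i\text{ for some }i,\\ u,&\text{otherwise}.\end{cases}$$
For each $e=(m,n)\in\mathcal F\times S_0$, the instance $\nu_e$ raises the single mean $\mu_e$ to $y_m$.

**Lemma 4 (Optimal matchings).** *Under $\nu_0$, we have $\mu^*_{\min}=b=u$, and the regret of a matching is at least the sum of $g_m$ over its downward base-arms. Under $\nu_e$, we have $z_m\le\mu^*_{\min}\le2u$, and every matching omitting $e$ has regret at least $h_m$. These statements hold for every choice of optimal matching.*

*Proof.* Define the slack
$$\gamma_{mn}\triangleq w_m\big(U_\alpha(u)-U_\alpha(\mu_{mn})\big)+\pi(n)-\pi(p^0(m)).$$
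Because $p^0$ fills every arm of positive price, any matching $p$ has $\sum_m\pi(p(m))\le\sum_m\pi(p^0(m))$. Thus
$$U_\alpha(u)-F_\alpha(p,\mu)\ge\sum_{e'\in p}\gamma_{e'}.\tag{9}$$

Under $\nu_0$, all slacks are nonnegative, and a downward base-arm of agent $m$ has slack at least $g_m$. So $p^0$, whose value is $U_\alpha(u)$, is optimal, and no optimal matching has a downward base-arm. This gives $\mu^*_{\min}\ge u$. Also $b\le u$, since $U_\alpha(b)$ is at most the optimal value.

Under $\nu_e$, only one slack changes, to $\gamma_e=-h_m$. Modify $p^0$ as follows. Each $c_i$ with $i<j$ takes the slot of $c_{i+1}$, agent $c_j$ takes the slot of $m$, and $m$ moves to $n$. If $n$ overflows, another of its occupants takes the slot left by $c_1$ and keeps mean $u$.

The climbers gain $D$ and the faller loses $D-h_m$, so the new value is $U_\alpha(u)+h_m$. By (9), this is optimal, and every optimal matching contains $e$ and no other downward base-arm. Hence $\min\{u,y_m\}\le\mu^*_{\min}\le y_m$. Matchings omitting $e$ have value at most $U_\alpha(u)$. □

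#### A.2.2 The Regret Trade-off

Fix a policy and a horizon. Let $R_0$ and $R_e$ be its expected regrets under $\nu_0$ and $\nu_e$.

**Lemma 5.**
$$R_0\ge\sum_{e\in\mathcal F\times S_0}\frac{g_m}{\mathrm{kl}(x_m,y_m)}\,\log\frac T{4(R_0/g_m+R_e/h_m)}.$$

*Proof.* Let $N_e$ count the plays of $e$. By the chain rule, the trajectory laws satisfy $\mathrm{KL}(\mathbb P_0,\mathbb P_e)=\mathbb E_0[N_e]\,\mathrm{kl}(x_m,y_m)$. The Bretagnolle–Huber inequality states that $\mathbb P_0(B)+\mathbb P_e(B^c)\ge\frac12\exp(-\mathrm{KL}(\mathbb P_0,\mathbb P_e))$ for every event $B$ (Lattimore & Szepesvári, 2020, Theorem 14.2).

Take $B=\{N_e\ge T/2\}$. Lemma 4 gives $R_0\ge\frac12Tg_m\mathbb P_0(B)$ and $R_e\ge\frac12Th_m\mathbb P_e(B^c)$. Therefore
$$\frac2T\Big(\frac{R_0}{g_m}+\frac{R_e}{h_m}\Big)\ge\frac12\exp\big(-\mathbb E_0[N_e]\,\mathrm{kl}(x_m,y_m)\big).$$
Solve for $\mathbb E_0[N_e]$ and substitute into $R_0\ge\sum_{e\in\mathcal F\times S_0}g_m\mathbb E_0[N_e]$. □

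**Lemma 6.** *Let $Q>0$ and $\beta\ge0$, and assume*
$$\epsilon_m\triangleq\frac{2^{\alpha+4}Q\,z_m^{\alpha-1-\beta}}{w_m\sqrt T}\le\frac12\qquad\text{for all }m\in\mathcal F.$$
*Suppose a policy has $\mathbb E[R(T)]\le Q(\mu^*_{\min})^{-\beta}\sqrt T$ on every Bernoulli instance with all means at least $z_M/2$ and $\mu^*_{\min}\le2u$. Then*
$$Q^2\ge2^{-\alpha-8}\,|S_0|\,u^\beta\sum_{m\in\mathcal F}w_m^2z_m^{1-2\alpha+\beta}.\tag{10}$$

*Proof.* Put $\epsilon_m=1/2$ for $m\notin\mathcal F$. Take $x_m=(1-\epsilon_m)z_m$ and $y_m=(1+\epsilon_m)z_m$. By Lemma 4, the hypothesis applies to $\nu_0$ and to each $\nu_e$, and gives $R_0,R_e\le Qz_m^{-\beta}\sqrt T$.

Since $U_\alpha'(x)=x^{-\alpha}$, each faller has
$$g_m\ge w_m\epsilon_mz_m^{1-\alpha},\qquad \min\{g_m,h_m\}\ge2^{-\alpha}w_m\epsilon_mz_m^{1-\alpha}=\frac{16Qz_m^{-\beta}}{\sqrt T}.$$
Each logarithm in Lemma 5 is therefore at least $\log2>1/2$. As $z_m\le y_m\le1/2$, (7) gives $\mathrm{kl}(x_m,y_m)\le8\epsilon_m^2z_m$. Hence
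$$Qu^{-\beta}\sqrt T\ge R_0\ge|S_0|\sum_{m\in\mathcal F}\frac{w_mz_m^{-\alpha}}{16\epsilon_m}.$$
Substituting $\epsilon_m$ proves (10). □

#### A.2.3 Completing the Proof

Let $\alpha>1$ and $v=1$, and write $w(\mathcal K)$ for the total weight of the climbers. Equation (8) gives
$$\Big(\frac{z_m}u\Big)^{1-\alpha}=1+(1-u^{\alpha-1})\frac{w(\mathcal K)}{w_m}\ge(1-4^{1-\alpha})\,\frac{w_m+w(\mathcal K)}{w_m}.\tag{11}$$

**Step 1: Levels for part (a).** Put $a=|S|\le\min\{M,N\}-1$ and $j=\lceil a/3\rceil$. Then $2j-1\le(2a+1)/3\le a$.

Let $S_j$ consist of the $j$ arms of $S$ with the largest capacities. Use $j-1$ other arms of $S$ as the one-arm levels $S_1,\dots,S_{j-1}$, and put all remaining arms in $S_0$. This gives
$$C(S_j)\ge C(S)/3,\qquad |S_0|\ge N/3,\qquad 2j\le M.$$

**Step 2: Agents for part (a).** Partition the agents into three groups, and pair each group with $j$ climbers outside it.

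| Group $\mathcal G$ | Climbers $\mathcal K$ |
|---|---|
| even agents | $\{1,3,\dots,2j-1\}$ |
| $\{1\}$ | $\{2,4,\dots,2j\}$ |
| odd agents other than $1$ | $\{1\}\cup\{2,4,\dots,2j-2\}$ |

In each row, every $m\in\mathcal G$ satisfies
$$w_m+w(\mathcal K)\ge w_1+w_3+\dots+w_{2j-1}\ge\omega_{2j}/2\ge\omega_a/3.$$
Choose a row with $\sum_{m\in\mathcal G}w_m^{1-\eta}\ge\Lambda/3$. Let $\mathcal F$ consist of the $\min\{|\mathcal G|,C(S_j)\}$ members of $\mathcal G$ with the largest values of $w_m^{1-\eta}$. Then
$$\sum_{m\in\mathcal F}w_m^{1-\eta}\ge\frac{C(S_j)}M\cdot\frac\Lambda3\ge\frac{C(S)}{9M}\Lambda.$$

**Step 3: The learning lower bound.** Set $\beta=\alpha-\frac12=(\alpha-1)(1+\eta)$. By (11), every faller satisfies
$$u^\beta w_m^2z_m^{1-2\alpha+\beta}=w_m^2\big[(z_m/u)^{1-\alpha}\big]^{1+\eta}\ge\Big(\frac{1-4^{1-\alpha}}3\Big)^{1+\eta}\omega_a^{1+\eta}w_m^{1-\eta}.$$
The right side of (10) is thus at least $c'_\alpha NH_S$ for some $c'_\alpha>0$.

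Take $Q=\frac12\sqrt{c'_\alpha NH_S}$ and $\varepsilon=z_M/2$. Choose $T_0$ so that $\epsilon_m\le1/2$ for all fallers when $T\ge T_0$. Inequality (10) is false for this $Q$, so every policy violates the regret hypothesis of Lemma 6. This proves (a).

**Step 4: The screening lower bound.** For (b), use $j=\lceil k/2\rceil$ one-arm levels taken from a set attaining $k$. Let $\mathcal K=\{1,\dots,j\}$ and $\mathcal F=\{M\}$. Then $|S_0|\ge N/2$ and $w(\mathcal K)\ge\omega_k/2$. By (11), $1/z_M\ge c_\alpha\zeta^{2\eta}/u$.

Set $y_m=2z_m$ for all $m$, and $x_m=z_m/2$ for $m\ne M$. Under $\nu_0$, we have $G_{\max}\le\sum_m(D+g_m)$. As $x_M\to0$, the term $g_M$ diverges and the other terms stay fixed. Fix $x_M>0$ small enough that $G_{\max}\le2g_M$.

None of these instances depends on $T$, so $R_0$ and all $R_e$ are $O(T^{2/3})$. By (7), $\mathrm{kl}(x_M,y_M)\le4z_M$. Lemma 5 now gives
$$\liminf_{T\to\infty}\frac{R_0}{\log T}\ge\frac N2\cdot\frac{g_M}{4z_M}\cdot\frac13\ge\frac{NG_{\max}}{48z_M}.$$
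Since $b=u$ under $\nu_0$, this proves (b). □

## B OMITTED PROOFS IN SECTION 4

### B.1 Upper Bounds

We have $G_{\max}\le U_\alpha(1)-U_\alpha(\underline\mu)\le\underline\mu^{-\alpha}$ and $b\ge\underline\mu$. Hence all the stated upper bounds have the form (6). The case $\alpha>1$ is Theorem 1.

**The case $\alpha=1$.** Put $\beta=\zeta/(1+\zeta)$ and run Algorithm 1 with budgets $\tau_e=(T/N)\,\mathrm{UCB}_e^{2\beta-1}$. By Lemma 1 and Proposition 1, Lines 1 and 3 and the event $\mathcal E^c$ together cost $O((4/b)^\zeta\Delta G_{\max}\ell)$.

Every retained base-arm has $\mathrm{UCB}_e\ge\hat b^\zeta$, and $\zeta(1-\beta)=\beta$. On $\mathcal E$, the sums in Proposition 2 therefore satisfy
$$T\sum_{e\in p^*}\frac{\sigma_e}{\sqrt{\tau_e}}=\sqrt{NT}\sum_{e\in p^*}w_m\mathrm{UCB}_e^{-\beta}\le(\mu^*_{\min})^{-\beta}\sqrt{NT},$$
$$\sum_{e\in\mathcal A}\sigma_e\sqrt{\tau_e}=\sqrt{\frac TN}\sum_{e\in\mathcal A}w_m\mathrm{UCB}_e^{\beta-1}\le\hat b^{-\beta}\sqrt{NT}\le4(\mu^*_{\min})^{-\beta}\sqrt{NT}.$$

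**The case $\frac12\le\alpha<1$.** Put $\lambda=\ell\sqrt{N/T}$ and $\widetilde U(x)=U_\alpha(x)-\lambda x^{1-2\alpha}$. This function is increasing on $(0,\infty)$.

After one cover cycle, play in each round a matching that maximizes $\sum_{e\in p}w_m\widetilde U(\mathrm{UCB}_e)$. Here $\mathrm{UCB}_e$ is recomputed from (2) using the current sample count $s$ of $e$. As in Lemma 1, with probability at least $1-1/T$,
$$0\le\sqrt{\mathrm{UCB}_e}-\sqrt{\mu_e}\le2r_s\qquad\text{for all }e\text{ and all counts }s\le T.$$
On this event,
$$F_\alpha(p^*,\mu)-\lambda(\mu^*_{\min})^{1-2\alpha}\le\sum_{e\in p^*}w_m\widetilde U(\mu_e)\le\sum_{e\in p^t}w_m\widetilde U(\mathrm{UCB}_e).$$

Write $x=\mathrm{UCB}_e$. Then $\mu_e^{1-\alpha}\ge\mu_ex^{-\alpha}$ and $x-\mu_e\le4r_s\sqrt x$. Maximizing a quadratic in $x^{1/2-\alpha}$ gives
$$\widetilde U(x)-U_\alpha(\mu_e)\le\frac{4r_s}{1-\alpha}x^{\frac12-\alpha}-\lambda x^{1-2\alpha}\le\frac{4\ell}{(1-\alpha)^2\lambda s}.$$
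Sum over all plays and use $\sum_{s\le T}1/s\le\ell$. Including the first cycle and the failure event,
$$\mathbb E[R(T)]\le(\Delta+1)G_{\max}+\lambda T(\mu^*_{\min})^{1-2\alpha}+\frac{4N\ell^2}{(1-\alpha)^2\lambda}.$$
Since $G_{\max}\le1/(1-\alpha)$ and $(\mu^*_{\min})^{1-2\alpha}\ge1$, this is the stated bound.

### B.2 Lower Bounds

Suppose $\beta$ is attainable with constant $A$. Use a ladder with $k$ one-arm levels above $S_0$, climbers $\{1,\dots,k\}$, and $\mathcal F=\{M\}$. In each case below we choose $u$ and $v$ so that $z_M=T^{-\kappa}$, for a small fixed $\kappa>0$.

If $\kappa$ is small enough, then $(2/z_M)^A\le\sqrt T$ for large $T$. By (6), the regret hypothesis of Lemma 6 holds with $Q=2A(\log T)^A$. For small $\kappa$ we also have $\epsilon_M\to0$. Inequality (10) therefore gives
$$u^\beta z_M^{1-2\alpha+\beta}=O\big((\log T)^{2A}\big).\tag{12}$$
In particular, the left side cannot be of the order of a negative power of $z_M$.

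- **If $\alpha>1$,** take $v=1$. By the equality in (11), $z_M$ is continuous in $u$ and $u\zeta^{-2\eta}\le z_M\le u$. So the required $u$ exists and is of order $z_M$. Then (12) forces $2\beta+1-2\alpha\ge0$.
- **If $\alpha=1$,** take $v=1$. Equation (8) gives $z_M=u^\zeta$. Then (12) forces $\beta/\zeta+\beta-1\ge0$.
- **If $\frac12\le\alpha<1$,** fix $u\le1/4$ with $2U_\alpha(u)\le U_\alpha(1)$. As $v$ ranges over $(u,1]$, the quantity $D=\omega_k(U_\alpha(v)-U_\alpha(u))$ takes every value in $(0,w_MU_\alpha(u))$. Every $z_M\in(0,u)$ is therefore available with $u$ fixed. Then (12) forces $1-2\alpha+\beta\ge0$.

In all three cases $\beta\ge\beta^\star$, which completes the proof of Theorem 3. □
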